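# The Bit Depth of Super-Resolution with Unlimited Sensing: A Sharp Time–Amplitude Law for Gaussian Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folding a signal before quantization has been observed to improve the resolution of spikes in both time and amplitude. We determine by how much. Consider arbitrarily many off-the-grid spikes, at least $\Delta$ apart, blurred by a Gaussian pulse of width $\gamma$ and sampled with period $T\le\Delta/4$. They are to be recovered to within $1/\rho$ of the largest allowed amplitude. We prove that, as $\Delta/\gamma\to0$ and uniformly in $\rho\ge8$, the least bit depth with which a modulo ADC achieves this in the worst case is

$$(1+o(1))\,\frac{2T}{\Delta}\Big(\log_2\rho+\frac{4\pi^2}{3\ln2}\,\frac{\gamma^2}{\Delta^2}\Big)+O\Big(\ln\big(\ln\rho+\gamma^2/\Delta^2\big)\Big).$$

The lower bound holds without noise, for every folding threshold and every decoder. The upper bound tolerates noise of half a quantization step. At fixed $\rho$, three bits resolve separations of order $(\gamma^2T)^{1/3}$, which is optimal up to a logarithm. A conventional ADC of fixed depth cannot go below order $\gamma/\sqrt{\ln(\gamma/T)}$. We also obtain the sharp law, under bounded noise and for moderate $\rho$, for smooth, rapidly decaying pulses whose spectra have no zeros and decay like $e^{-c|\omega|^\alpha}$.

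**Index Terms.** Off-the-grid, quantization, resolution limit, sparse recovery, super-resolution, unlimited sensing.

## I. Introduction

A time-of-flight (ToF) sensor that looks through a stack of translucent layers receives overlapping echoes of very different strengths. The scene and the received waveform are

$$s(t)=\sum_{k=0}^{K-1}\Gamma[k]\,\delta(t-\tau[k]),\qquad g=s*\psi ,$$

where $\psi$ is the pulse. When the layers are closer than the pulse width, the information that separates them lies many binary digits below the peak of $g$. Whether it survives depends on the analog-to-digital converter (ADC).

### A. What Is Missing in Previous Work?

In the Unlimited Sensing Framework (USF) [2], the waveform is reduced modulo $2\lambda$ before quantization, so the available bits record its fine digits. Guo and Bhandari [1] proposed that this yields super-resolution in time and amplitude at once, and they supported the proposal with ToF experiments using as few as three bits. Their sampling theorem concerns unquantized data, and they leave the analysis under quantization open.

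The central quantitative question therefore remains. *Which separations and amplitude ratios can a $B$-bit modulo ADC resolve at a given sampling rate?*

### B. Challenges and Related Work

The guarantees for spike recovery from folded samples in [1], [3]–[5] are sufficient conditions. Under quantization, the available guarantee for unfolding by differences of order $p$ needs more than $p$ bits [6]. Romero and Shafkulovska [9] relate the stability of bandlimited unfolding to a lattice problem. Boufounos [10] obtains exponential accuracy from periodic quantizers with random measurements.

The closest work is that of Ordentlich et al. [7], who unfold stationary Gaussian processes by linear prediction at a bit cost given by Szegő's integral (see also [8]). The upper bounds in Section III adapt that method. For spikes it leaves two difficulties.

1. Stationary prediction ignores sparsity. For a Gaussian pulse its cost grows like $(\ln\rho)^{3/2}$, whereas the true cost is linear in $\ln\rho$. Reaching the true cost requires a prediction bound at every sample, for every arrangement of unknown spike positions.
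2. Counting distinguishable scenes does not detect the pulse at all. A sharp converse has to construct different scenes with identical digital outputs.

In super-resolution without folding, the role of spike density goes back to Donoho [11]. The critical frequency $2\pi/\Delta$ and the interleaved trains that show its sharpness appear in Moitra's work [12]. Clusters are treated in [13], and Gaussian deconvolution of well-separated spikes in [14].

### C. Contributions

- **Theory.** For Gaussian pulses, Theorem 1 gives the asymptotic bit depth with exact leading constants, uniformly in the amplitude ratio and up to an additive logarithmic term. The main new ingredient is Lemma 4, which shows that irregular spike positions are asymptotically no harder to predict than a regular grid.
- **General pulses.** Theorem 2 gives the sharp law for the admissible pulses defined below, under bounded noise and for moderate amplitude ratios.
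- **Low-resolution sampling.** Theorem 3 gives an explicit three-bit unfolding recursion for these pulses. Corollary 1 compares the resulting Gaussian resolution limit with that of conventional ADCs.

All results are worst-case over trains of arbitrary finite length. We do not claim an efficient decoder for Theorem 1.

**Notation.** We write $\widehat f(\omega)=\int f(t)e^{-i\omega t}dt$. Positive constants $c,C$ may change from line to line and may depend on the pulse. Time is measured in pulse widths, so $\gamma=1$ until Section IV. Throughout,

$$d=\Delta/2,\qquad \Omega=\pi/d=2\pi/\Delta,\qquad r=d/T\ge2,\qquad\rho\ge8 .$$

All asymptotics are as $\Delta\to0$. Parameters called $\eta$ are small and fixed before this limit, unless specified otherwise.

## II. The Bit Depth of Sparse Spike Recovery

### A. Problem Formulation

**Signals.** Let $\mathcal S(\Delta,\rho)$ be the set of finite trains with real amplitudes $|\Gamma[k]|\le\rho$ and positions at least $\Delta$ apart. A real Schwartz function $\psi$ is *admissible* if $\widehat\psi$ has no real zeros and

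$$-\ln|\widehat\psi(\omega)|\sim\Phi(\omega):=c_\psi|\omega|^\alpha\qquad(|\omega|\to\infty)$$

for some $c_\psi,\alpha>0$. Examples are the Gaussian $e^{-t^2/2}$, for which $\Phi(\omega)=\omega^2/2$, the exponentially modified Gaussian, $\operatorname{sech}$ and $\operatorname{sech}^2$. Put $\Lambda=\ln\rho+\Phi(\Omega)$.

**Measurements.** A $B$-bit modulo ADC has step $q=2\lambda/2^B$ and outputs

$$y[n]=q\Big\lfloor\frac{g(nT)+w[n]}{q}+\frac12\Big\rfloor \bmod 2\lambda,\qquad n\in\mathbb Z .$$

This is the folded sample rounded to a multiple of $q$, with $\pm\lambda$ identified. The ADC is *ideal* if $w=0$, and *noisy* if $w$ is arbitrary with $|w[n]|\le q/2$.

**Recovery.** Let $\|\sigma\|_\Delta=\sup|\int\chi\,d\sigma|$. The supremum is over functions $\chi$ supported in an interval of length $\Delta$, with $|\chi|\le1$ and Lipschitz constant at most $4/\Delta$. An ADC *resolves* $\mathcal S(\Delta,\rho)$ if some decoder always returns $\tilde s\in\mathcal S(\Delta,\rho)$ with $\|\tilde s-s\|_\Delta\le1$.

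This criterion controls time and amplitude together. Testing with a tent, a trapezoid and their difference shows that each spike of either train with $|\Gamma|>1$ has a partner in the other train satisfying

$$|\tilde\Gamma-\Gamma|\le1,\qquad|\tilde\tau-\tau|\le\frac{\Delta}{4\max(1,|\Gamma|-1)} .$$

Let $B_{\rm ideal}\le B_{\rm noisy}$ be the least bit depths for which some choice of $\lambda$ resolves $\mathcal S(\Delta,\rho)$.

An ADC fails if two trains at distance greater than $2$ can produce the same output. To build such pairs, write $f_a=\sum_ka_k\psi(\cdot-kd)$. The trains

$$\sum_{k\ \rm even}a_k\delta_{kd}\qquad\text{and}\qquad-\sum_{k\ \rm odd}a_k\delta_{kd}\tag{1}$$

are each $\Delta$-separated. Their waveforms differ by $f_a$, and their distance is at least $\max|a_k|$.

### B. Tools from Harmonic Analysis

We use three classical results.

- **Ingham's inequality [18].** For $b>\pi$ and $1$-separated points $x_k$, we have $\int_{-b}^b|\sum c_ke^{i\omega x_k}|^2d\omega\ge c_b\sum|c_k|^2$, where $c_b>0$ depends only on $b$.
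- **Landau–Kolmogorov inequality [19].** On a half-line, $\|f^{(l)}\|_\infty\le C_p\|f\|_\infty^{1-l/p}\|f^{(p)}\|_\infty^{l/p}$ for $0<l<p$.
- **Harish-Chandra–Itzykson–Zuber formula [20].** With Haar measure on the unitary group and a constant $c_p>0$,
$$\det(e^{t_jx_k})_{j,k\le p}=c_p\prod_{j<k}(t_k-t_j)(x_k-x_j)\int_{U(p)}e^{\sum_{j,k}t_jx_k|U_{jk}|^2}dU .$$

Applying the second result to $\widehat\psi$, with $p$ arbitrarily large, gives

$$|\widehat\psi^{(l)}(\omega)|\le e^{-(1-o(1))\Phi(\omega)},\qquad l\le2,\quad|\omega|\to\infty.\tag{2}$$

We also use two elementary bounds, the second for $\Delta$-separated points:

$$\|u\|_1\le C(\|\widehat u\|_2+\|\widehat u'\|_2),\qquad\sum_k|u(x_k)|\le\Delta^{-1}\|u\|_1+\|u'\|_1.\tag{3}$$

The first lemma identifies a sufficient precision for the unfolded samples.

**Lemma 1.** *Let $\psi$ be admissible and $\eta>0$. For small $\Delta$, the difference $\sigma$ of any two finite $\Delta$-separated trains satisfies*

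$$\|\sigma\|_\Delta\le\tfrac12e^{(1+\eta)\Phi(\Omega)}\sup_n|(\sigma*\psi)(nT)| .$$

*Proof.* Fix $\theta\in(0,1/4)$. Let $\widehat\varphi$ be a dilate of a fixed smooth even cutoff, equal to $1$ for $|\omega|\le(1+\theta)\Omega$ and to $0$ for $|\omega|\ge(1+2\theta)\Omega$. We first show that

$$\|\sigma\|_\Delta\le C_\theta\,\Delta\,\|\sigma*\varphi\|_\infty.\tag{4}$$

Rescale so that $\Delta=1$, and fix $z\in\mathbb R$. From the support of each train remove the at most two points in $(z-1,z+1)$, and add $z$. Both resulting sets are $1$-separated. Ingham's inequality gives functions $F_1,F_2$ of bandwidth $\pi(1+\theta/2)$ and bounded $L_2$ norm that equal $1$ at $z$ and vanish on the rest of the respective set.

Put $Q(x)=F_1(x)F_2(x)\big(\frac{\sin\theta(x-z)}{\theta(x-z)}\big)^3$. Its derivative is bounded, so $|Q|\ge1/2$ for $|x-z|\le c_\theta<1$.

Let $\chi$ be supported in that interval, with bounded Lipschitz constant. Let $P$ be the polynomial of least degree that interpolates $\chi/Q$, extended by zero, at the removed points. Among any three of these points, two are at least $1$ apart. Hence all divided differences are bounded, and $|P(x)|\le C_\theta(1+|x-z|)^3$.

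The function $G=PQ$ agrees with $\chi$ on the support of $\sigma$, has bandwidth at most $2\pi(1+\theta)$, and satisfies $\|G\|_1\le C_\theta$. Thus $\int\chi\,d\sigma=\int G\,(\sigma*\varphi)$. A partition of unity gives (4).

Now let $f=\sigma*\psi$, $\widehat\kappa=\widehat\varphi/\widehat\psi$ and $\nu_j=2\pi j/T$. Poisson summation gives

$$T\sum_nf(nT)\kappa(\cdot-nT)=\sigma*\varphi+\sum_{j\ne0}(e^{-i\nu_j\cdot}\sigma)*\kappa_j,\qquad\widehat\kappa_j(\omega)=\widehat\kappa(\omega)\widehat\psi(\omega+\nu_j).$$

By (2), $(1+t^2)|\kappa(t)|\le e^{(1+o(1))\Phi((1+2\theta)\Omega)}$.

Since $|\nu_j|\ge4\Omega$, on the support of $\widehat\varphi$ we have $|\omega|\le\frac38|\nu_j|$ and $|\omega+\nu_j|\ge\frac58|\nu_j|$. Therefore $(1+t^2)(|\kappa_j|+|\kappa_j'|)\le e^{-c\Phi(\nu_j)}$. By a partition of unity at scale $\Delta$, the sum over $j\neq0$ is uniformly $o(1)\|\sigma\|_\Delta$, so it can be absorbed in (4). Taking $\theta$ small finishes the proof. ∎

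The next lemma shows that, for Gaussian pulses, roughly this precision is necessary even without noise.

**Lemma 2.** *Let $\psi$ be Gaussian, $\Delta$ small and $L\ge\Omega$. Let $u$ and $u'$ be the infinite trains with amplitude $e^{-x^2/2L^2}$ at the points $x$ of $\Delta\mathbb Z$ and of $d+\Delta\mathbb Z$, respectively. Then $u*\psi$ and $u'*\psi$ lie between $(1-\beta)E$ and $(1+\beta)E$, where*

$$\beta=4e^{-\Omega^2/2},\qquad E(t)=\frac{\sqrt{2\pi}\,L}{\Delta\sqrt{1+L^2}}\,e^{-t^2/(2+2L^2)} .$$

*Consequently, suppose that noiseless samples are quantized with a fixed, locally finite set of thresholds, and that the output resolves $\mathcal S(\Delta,\rho)$. Then at least $cT\Delta e^{\Omega^2/2}$ thresholds lie in $(0,11/\Delta]$.*

*Proof.* Completing the square and applying Poisson summation expresses each waveform as

$$E(t)\Big(1+2\sum_{j\ge1}e^{-\frac{j^2\Omega^2L^2}{2(1+L^2)}}\cos\phi_j(t)\Big)$$

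with real phases $\phi_j$. The first claim follows because $\Omega^2L^2/(1+L^2)\ge\Omega^2-1$.

Take $L=\Omega$ and consider $\mu u$ and $\mu u'$ for $\mu\in[3,4]$. Their samples lie in $(0,11/\Delta]$. A threshold $\theta$ can lie between $(1\pm\beta)\mu E(nT)$ only if $E(nT)\in[\theta/5,\theta/2]$. This holds for at most $C\Omega/T$ indices $n$, and each such index excludes a set of $\mu$ of measure at most $9\beta$.

With fewer thresholds than claimed, some $\mu$ is never excluded, and the two outputs coincide. They still coincide after a sufficiently distant truncation of the trains, because the samples remain positive and converge uniformly. The truncated trains are at distance at least $3$. ∎

The third lemma turns control of the samples on a window into a finite train that is nearly invisible everywhere. It holds for any grid spacing $d$.

**Lemma 3.** *Let $\Sigma=\sup_t\sum_k|\psi(t-kd)|$. Suppose that $\varepsilon,D>0$ and $L>4D$ satisfy*

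$$\rho\sup_t\sum_{|t-kd|\ge D}|\psi(t-kd)|\le\varepsilon,\qquad 2^{L/d-1}>(1+2\rho\Sigma/\varepsilon)^{4D/d+2}.$$

*Suppose also that for every real vector $(x_n)_{|nT|\le L}$ there are amplitudes $|a_k|\le\rho/16$ that put each $x_n+f_a(nT)$ within $\varepsilon$ of $2\lambda\mathbb Z$.*

*Then some sequence $a$, supported in $|kd|<L-2D$ and with $3\rho/8\le\max|a_k|\le5\rho/8$, has $f_a(nT)$ within $4\varepsilon$ of $2\lambda\mathbb Z$ for all $n\in\mathbb Z$.*

*Proof.* For each set $U\subset\{k:|kd|\le L/2\}$, apply the hypothesis to the samples generated by the amplitudes $\frac\rho2\mathbf 1_U$. This gives a sequence $a^U$ within $\rho/16$ of $\frac\rho2\mathbf 1_U$, whose samples are within $\varepsilon$ of $2\lambda\mathbb Z$ for $|nT|\le L$.

By the pigeonhole principle, two distinct sets $U,U'$ satisfy $|a^U_k-a^{U'}_k|\le\varepsilon/\Sigma$ whenever $L-2D\le|kd|\le L$. Let $a$ be $a^U-a^{U'}$ restricted to $|kd|<L-2D$. For $|nT|\le L-D$, the restriction changes the sample by at most $2\varepsilon$. For the remaining $n$, we have $|f_a(nT)|\le\varepsilon$. ∎

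### C. Prediction with Off-the-Grid Spikes

In this subsection $\psi(t)=e^{-t^2/2}$. A *node sequence* is a nondecreasing sequence $Z=(z_k)_{k\in\mathbb Z}$ such that, for some real $x_0$,

$$z_{k+2}-z_k\ge d,\qquad|z_k-kd-x_0|\le2d .$$

Translates of node sequences are node sequences. After reindexing, $|z_k-kd|\le3d$.

Any two $\Delta$-separated sets lie in a common node sequence. To see this, add to each set the midpoint of every cell $[j\Delta,(j+1)\Delta)$ that it misses. Each set then has one point per cell and is $d$-separated. Merge the two sets with multiplicity.

Nodes from different trains may collide, so we use divided differences. Call $k$ *paired* if $z_k-z_{k-1}<d/2$. Consecutive indices are never both paired. Define

$$e_k(G)=\begin{cases}d\,\dfrac{G(z_k)-G(z_{k-1})}{z_k-z_{k-1}},&k\text{ paired},\\[4pt] G(z_k),&\text{otherwise},\end{cases}$$

using a derivative when the nodes coincide. For paired $k$,

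$$G(z_k)=e_{k-1}(G)+\theta_ke_k(G),\qquad0\le\theta_k<\tfrac12.\tag{5}$$

Let $M=e^{W^2/2}$, which will be the ratio $\rho/q$. With $G_h(x)=\sum_{m=0}^Nh_m\psi(x+mT)$, define the prediction error

$$V_N(Z,M)^2=\min_{h_0=1}\Big\{\sum_{m=0}^Nh_m^2+M^2\sum_ke_k(G_h)^2\Big\}.\tag{6}$$

**Lemma 4.** *Let $W\ge0.9\,\Omega$ and $2\le r\le W^2$, and put $R=(W^2/2-\Omega^2/6)/d$. The following hold uniformly as $\Omega\to\infty$.*

1. *If $W\ge\Omega$, there is $N\le W^C$ such that $\ln V_N(Z,M)\le(1+o(1))TR+1$ for every node sequence $Z$.*
2. *For every $N$ and $x_0$, we have $\ln V_N(x_0+d\mathbb Z,M)\ge(1-o(1))TR-1$.*

*Proof.* Note that $R\asymp W^2/d$, $1/d\le W$ and $1/T\le W^3$. The estimates below remain valid when $W$ is replaced by $(1+o(1))W$.

Put $A_{nk}=Me_k(\psi(nT-\cdot))$ and $\xi_n=(\delta_n,(A_{nk})_k)\in\ell_2\oplus\ell_2$. Then $V_N$ is the distance from $\xi_0$ to the span of $\xi_{-1},\dots,\xi_{-N}$. For a finite interval $I$ of integers, let $A_I$ consist of the corresponding rows, and put

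$$F_Z(I)=\tfrac12\ln\det(\mathrm{Id}+A_IA_I^\top).$$

This is the sum, over $n\in I$, of the logarithm of the distance from $\xi_n$ to the span of its predecessors in $I$. We have

$$|A_{nk}|\le e^{-(nT-z_k)^2/4}\qquad\text{if }|nT-z_k|\ge2W.\tag{7}$$

Hence a block of $A$ has Hilbert–Schmidt norm at most $1$ if its sample times lie in an interval and its nodes lie at distance at least $2W$ from that interval, or vice versa. Deleting such rows or columns changes the log-determinant by at most $1$.

The plan is to bound a single prediction error by an average of others, and to estimate that average through determinants.

**Step 1: Delaying the nodes makes prediction harder.** We claim that

$$V_N(Z,M)\le2V_N(Z+\delta,Me^{4W\delta}),\qquad0\le\delta\le W.\tag{8}$$

This is in the spirit of comparison theorems for Müntz systems [22]. Given a filter $h$ for the right side, put $h'_m=h_me^{-\delta mT}$. Then $h'_0=1$, $\|h'\|_2\le\|h\|_2$, and

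$$G_{h'}(x)=e^{\delta x+\delta^2/2}G_h(x+\delta).$$

On nodes $z_k\le2W$ the multiplier is at most $e^{3W\delta}$. By Leibniz's rule for divided differences, it increases the $\ell_2$ norm of the $e_k$ by a factor at most $(1+d\delta)e^{3W\delta}\le e^{4W\delta}$. By (7), the other nodes contribute at most $\|h\|_2^2$ to (6). This proves (8).

**Step 2: Determinants are insensitive to the nodes.** We claim that if $L\ge W$ and $TI\subset[-L,0]$, then

$$|F_Z(I)-F_{d\mathbb Z}(I)|\le C\mathcal E,\qquad\mathcal E=\frac Ld\Big(\ln\frac Ld+Ld\Big).\tag{9}$$

By (7), only the $O(L/d)$ columns with $|k|\le4L/d$ matter. The Cauchy–Binet formula gives

$$e^{2F_Z(I)}=\sum_{J\subset I,\ |S|=|J|}(\det A_{J,S})^2 .$$

Fix $J$ and a set $S$ of these columns, with $|J|=|S|=p$. The Harish-Chandra–Itzykson–Zuber formula gives

$$\mathcal D(x):=\det\big(\psi(nT-x_k)\big)_{n\in J,k\in S}=\prod_{j<k}(x_k-x_j)\;e^{-\frac12\sum x_k^2}\int e^{\sum\vartheta_kx_k}\,d\nu(\vartheta),$$

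where $\nu$ is a positive measure on $[-L,0]^S$.

Let $x^0_k=kd$, and let $x$ be complex with $|x_k-x_k^0|\le5d$. Then $|x_k-x_j|\le|x^0_k-x^0_j|(1+10/|k-j|)$. The last two factors increase in modulus by at most $e^{CpLd}$. Therefore $|\mathcal D(x)|\le e^{C\mathcal E}\mathcal D(x^0)$.

A paired functional $e_k$ is $d$ times an average of derivatives. Cauchy's estimate with radius $d$ thus gives $|\det A_{J,S}|\le e^{C\mathcal E}M^p\mathcal D(x^0)$. Summing proves one half of (9).

For the other half, take $x_k=z_k$. Whenever $k$ is paired and $k-1,k\in S$, replace the factor $z_k-z_{k-1}$ in $\mathcal D$ by $d$. All remaining differences satisfy $|z_k-z_j|\ge d\max(\frac12,|k-j|-6)$. The modified determinant is therefore at least $e^{-C\mathcal E}\mathcal D(x^0)$.

By (5), $M^p$ times this modified determinant is a combination of at most $2^p$ minors $\det A_{J,S'}$, with coefficients of modulus at most $1$. Now square, apply Cauchy–Schwarz, and sum over $J$ and $S$. This loses only a factor $e^{CL/d}$, which proves (9).

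**Step 3: The regular grid.** Let $f=f_a$ with $a\in\ell_2$. Then $\widehat f$ is $\widehat\psi$ times a $2\Omega$-periodic function. Comparing each alias with the frequency in $[-\Omega,\Omega]$ shows that $\|f'\|_2\le1.1\,\Omega\|f\|_2$ for large $\Omega$. Wirtinger's inequality on intervals of length $T/2$, used as in [21], gives

$$\Big|\Big(T\sum_n f(nT)^2\Big)^{1/2}-\|f\|_2\Big|\le\frac T\pi\|f'\|_2\le0.55\,\|f\|_2 .$$

So the Gram matrix of $p$ consecutive full columns of $A$ lies between $cT^{-1}M^2\mathbf G$ and $CT^{-1}M^2\mathbf G$, where $\mathbf G_{jk}=e^{-(j-k)^2d^2/4}$.

The Toeplitz symbol of $\mathbf G$ is $\frac{2\sqrt\pi}d\sum_je^{-(\omega+2j\Omega)^2}\ge e^{-\Omega^2}$. Thus $M^2\mathbf G\succeq\mathrm{Id}$ when $W\ge\Omega$. Vandermonde's formula and $\int_0^\infty\ln(1-e^{-x})dx=-\pi^2/6$ give

$$\ln\det\mathbf G=\sum_{j=1}^{p-1}(p-j)\ln(1-e^{-jd^2/2})=-\frac{p\,\Omega^2}3+O(p\ln\Omega+d^{-4}).$$

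Here $d^{-4}\le CWR$. For an upper bound on $F$, keep the columns within $2W$ of the sampling window. For a lower bound, keep those at least $2W$ inside it. By (7),

$$F_{d\mathbb Z}(I)\le(1+o(1))R\,(T|I|+CW)\quad\text{if }W\ge\Omega,\tag{10}$$

$$\liminf_{|I|\to\infty}F_{d\mathbb Z}(I)/|I|\ge(1-o(1))TR.\tag{11}$$

**Step 4: From averages to single samples.** Let $m=\lfloor W^{3/4}/T\rfloor$, $P=\lceil W^{1/2}\rceil$ and $N=Pm$. Form $\xi_n$ and $F$ with $M'=Me^{4WmT}$ in place of $M$. This changes $W$ and $R$ by factors $1+o(1)$.

For $0\le i<m$ and $1\le j\le P$, inequality (8) gives

$$V_N(Z,M)\le2V_N(Z+iT,M')\le2\operatorname{dist}\big(\xi_{-i},\operatorname{span}\{\xi_n:-jm<n<-i\}\big).$$

Write $F_j=F_{d\mathbb Z}((-jm,0])$. Take logarithms, sum over $i$, and apply (9) to $Z$ and to $Z+mT$ with $L=NT$. We obtain

$$m\ln\frac{V_N(Z,M)}2\le F_Z((-jm,0])-F_Z((-jm,-m])\le F_j-F_{j-1}+C\mathcal E .$$

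Summing over $j$ gives $\ln(V_N/2)\le F_P/N+C\mathcal E/m$. Since $L\asymp W^{5/4}$, (10) bounds the first term by $(1+o(1))TR$. Moreover,

$$\frac{\mathcal E}{mTR}\le C\,\frac{\ln W+W^{5/4}d}{W^{3/2}}\to0 .$$

This proves part 1.

For part 2, let $M^-=Me^{-4Wd}$ and fix $N$. All but $N$ of the distances that make up $F_{d\mathbb Z}(I)$ at level $M^-$ are at most $\sup_xV_N(x+d\mathbb Z,M^-)$. By (11), the logarithm of this supremum is at least $(1-o(1))TR$. Every grid $x+d\mathbb Z$ is carried to $x_0+d\mathbb Z$ by a shift $\delta\in[0,d)$. By (8), the supremum is at most $2V_N(x_0+d\mathbb Z,M)$. ∎

### D. Main Result: The Time–Amplitude Law

**Theorem 1.** *Let $\psi(t)=e^{-t^2/2}$. As $\Delta\to0$, uniformly in $\rho\ge8$ and $0<T\le\Delta/4$, both $B_{\rm ideal}$ and $B_{\rm noisy}$ equal*

$$(1+o(1))\,\frac{2T}\Delta\Big(\log_2\rho+\frac{4\pi^2}{3\ln2}\,\frac1{\Delta^2}\Big)+O(\ln\Lambda),\qquad\Lambda=\ln\rho+\frac{2\pi^2}{\Delta^2}.$$

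*Proof.* In natural units the leading term is $H=(\Lambda-\Omega^2/6)/r$. Fix a small $\eta>0$.

**Recovery by consistency.** Choose $q=e^{-(1+\eta)\Omega^2/2}$ and $M=\rho/q$. Then $W\ge\Omega$, $W^2\asymp\Lambda$ and $TR\le(1+2\eta)H$. If $r>W^2$, keep only every $\lceil r/W^2\rceil$-th sample, which makes $TR\le1$. We may therefore assume $r\le W^2$.

The decoder returns any $\tilde s\in\mathcal S(\Delta,\rho)$ whose samples are within $q$ of $y[n]$ modulo $2\lambda$. The true train is one candidate. Every sample of $f=(s-\tilde s)*\psi$ is then within $2q$ of $2\lambda\mathbb Z$.

Suppose that some sample of $f$ exceeds $2q$ in modulus. Since $f$ decays, there is a first such sample, which we place at time $0$. Then $|f(0)|\ge(2^B-2)q$.

Let $Z$ be a node sequence containing both supports. Let $h$ attain $V=V_N(Z,M)$, with $N$ from Lemma 4. By (5),

$$\Big|\sum_mh_mf(-mT)\Big|\le\rho\sum_k|G_h(z_k)|\le2qM\sum_k|e_k(G_h)|\le qW^CV .$$

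The last step uses Cauchy–Schwarz for the nodes within $2W$ of $[-NT,0]$, and (7) for the others. The terms with $m\ge1$ contribute at most $2q\|h\|_1\le qW^CV$.

Hence $2^B\le W^CV$. By Lemma 4, this is impossible once $B\ln2\ge(1+3\eta)H+C\ln\Lambda$. For such $B$ all samples of $f$ are at most $2q$ in modulus, and Lemma 1 gives $\|s-\tilde s\|_\Delta\le1$.

**Converse for very large amplitude ratios.** Suppose now that an ideal $B$-bit ADC resolves the class. We may assume $r\le\Lambda/\ln\Lambda$, since otherwise $H\le\ln\Lambda$.

First let $\ln\rho>\Omega^3$. For $0\le k<K$, place a spike at $k(1+\eta)\Delta+2j_k\Delta/\rho$, where $j_k$ is an integer in $[0,\eta\rho/2]$. Give it an amplitude in $3\mathbb Z\cap[\rho/2,\rho]$. This produces at least $(c\eta\rho^2)^K$ trains at mutual distance greater than $2$.

Their outputs vanish outside a common set of $K(1+\eta)\Delta/T+O(1)$ indices, where the $O(1)$ does not depend on $K$. Counting outputs and letting $K\to\infty$ gives $B\ln2\ge(1-2\eta)H$.

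From now on, assume $\ln\rho\le\Omega^3$.

**The step must be small.** At most $22/(q\Delta)$ of the thresholds $(j+\frac12)q$ lie in $(0,11/\Delta]$. Lemma 2 therefore gives $q\le\Lambda^Ce^{-\Omega^2/2}$. With $M=\rho/q=e^{W^2/2}$, this reads

$$W^2/2\ge\Lambda-C\ln\Lambda.\tag{12}$$

In particular, Lemma 4 applies with grid spacing $d$, and also with spacing $2d$.

**A small step creates invisible trains.** Consider either grid. Suppose that its prediction errors are at least $2^BW^{14}$, for all $N$ and all offsets. Put $L=W^4$, $\varepsilon=qW^{-10}$ and $I=\{n:|nT|\le L\}$, so that $|I|\le W^8$.

Write $\mathrm{Id}+A_IA_I^\top=\mathbf L\mathbf L^\top$ with $\mathbf L$ lower triangular. Its diagonal entries are prediction errors. Given $x\in\mathbb R^I$, we follow Babai's rounding procedure [16] and choose successively numbers $|v_n|\le\lambda/\mathbf L_{nn}$ such that $x+\mathbf Lv\in2\lambda\mathbb Z^I$. Then $\|v\|_2\le\varepsilon$.

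The vector $(e,b)=[\mathrm{Id},A_I]^\top\mathbf L^{-\top}v$ has norm $\|v\|_2$ and satisfies $\mathbf Lv=e+A_Ib$. Thus the amplitudes $Mb$ are bounded by $\rho W^{-10}$ and bring $x$ within $\varepsilon$ of $2\lambda\mathbb Z^I$.

Lemma 3 now applies with $D=2W$, because its counting condition reduces to $W^4\gg W^3$. Let $a$ be the sequence it provides. We derive a contradiction, choosing the grid according to the size of $W$.

*If $W>\Omega^2$,* use spacing $2d=\Delta$. Then $a$ itself defines a train in $\mathcal S(\Delta,\rho)$. It has the same output as the zero train and is at distance at least $3$ from it.

*If $W\le\Omega^2$,* use spacing $d$ and the two trains (1). Their samples nearly agree modulo $2\lambda$, but they could lie on opposite sides of a threshold. To prevent this, add $\mu qu$ to the first train and $\mu qu'$ to the second, where $u,u'$ are as in Lemma 2 with $L=W^4$, and $\mu\in[1,2]$.

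Since $W\le\Omega^2$, we have $4q\beta E\le\varepsilon$. The samples therefore still agree modulo $2\lambda$ to within $5\varepsilon$. There are two kinds of index.

- If $E(nT)<1/10$, then $|nT|>L$, and both samples have modulus below $q/4$.
- There are at most $W^8$ other indices. At each of them, the first sample is affine in $\mu$ with slope at least $q/11$. It is within $6\varepsilon$ of a threshold for a set of $\mu$ of measure at most $C\varepsilon/q=CW^{-10}$.

Some $\mu$ thus gives identical outputs, with all samples at least $\varepsilon$ from the thresholds. This persists after a distant truncation of $u$ and $u'$. Since $q=o(1)$, the resulting trains belong to $\mathcal S(\Delta,\rho)$, and their distance is at least $3\rho/8-2q>2$.

**Conclusion of the converse.** In each case, some prediction error of the chosen grid must be below $2^BW^{14}$. Put

$$\phi(x)=(1-\eta)\frac{x-\Omega^2/6}r-7\ln(2x).$$

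This function increases on $[\Lambda/2,\infty)$, because $r\le\Lambda/\ln\Lambda$.

If $W\le\Omega^2$, part 2 of Lemma 4 gives $B\ln2\ge\phi(W^2/2)-1$. If $W>\Omega^2$, apply it with $2d,\Omega/2,2r$ in place of $d,\Omega,r$. This gives $B\ln2\ge\phi(W^2/8)-C$, and here $W^2/8\ge\Lambda$.

By (12), both cases yield $B\ln2\ge(1-\eta)H-C\ln\Lambda$. The constants multiplying $\ln\Lambda$ do not depend on $\eta$, so the theorem follows. ∎

**Remarks.**

1. When the leading term dominates $\ln\Lambda$, the required bit rate $B/T$ is asymptotically independent of $T$. Doubling the sampling rate then halves the bit depth.
2. The term $\frac2\Delta\log_2\rho$ in this rate is the information in one amplitude and one delay per spike. The other term is the cost of the blur. The two costs add, with no interaction at leading order.

## III. General Pulses and Low-Resolution Sampling

### A. Unfolding by Linear Prediction

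Let $h$ be a causal summable filter with $h_0=1$, such that

$$\sup_t\Big|\sum_{m\ge0}h_mg(t-mT)\Big|+q\|h\|_1<\lambda.\tag{13}$$

Let $\tilde y[n]$ be the representative of $y[n]$ modulo $2\lambda$ that lies within $q$ of $g(nT)$. By (13), it is the representative nearest to $-\sum_{m\ge1}h_m\tilde y[n-m]$. At sufficiently early times it is the representative nearest to zero. This recursion, used in [7], [8], therefore recovers $\tilde y$.

If $q\le e^{-(1+\eta)\Phi(\Omega)}$, Lemma 1 shows that every train in the class whose samples are within $q$ of $\tilde y$ has error at most $1$.

### B. The Law for General Pulses

**Theorem 2.** *Let $\psi$ be admissible, $\rho\ge8$ and $\ln\rho=o(\Phi(\Omega))$. As $\Delta\to0$, uniformly in $T\le\Delta/4$,*

$$B_{\rm noisy}=(1+o(1))\,\frac{2T}\Delta\,\frac\alpha{\alpha+1}\,\frac{\Phi(2\pi/\Delta)}{\ln2}+O\Big(\ln\frac1\Delta\Big).$$

*The upper bound is attained with unfolding by linear prediction.*

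*Proof.* Write $\Phi_0=\Phi(\Omega)$ and $\Phi_1(\omega)=\Phi(\max(|\omega|,1))$. As before, we may assume $r\le\Phi_0$. On $|\omega|\le\pi/T$ define

$$b_+=\big((1+2\eta)\Phi_0-(1-\eta)\Phi_1\big)_+,\qquad b_-=\big((1-3\eta)\Phi_0-(1+\eta)\Phi_1\big)_+,$$

and extend both periodically. Their means are

$$\bar b_\pm=(1+O(\eta))\,\frac\alpha{\alpha+1}\,\frac{\Phi_0}r .$$

For $b=b_\pm$, let $\widehat h(\omega)=\sum_{m\ge0}h_me^{-imT\omega}$ be the outer function with modulus $e^{\bar b-b}$ and $h_0=1$. The function $b$ has Lipschitz constant at most $\Omega^C$, and harmonic conjugation is bounded on $L_2$. Hence $\widehat h'/\widehat h$ has $L_2$ norm at most $\Omega^C$ on a period. By (3) and its analogue for sequences, the spectral bounds below therefore give $L_1$ and $\ell_1$ bounds with only polynomial losses.

**Upper bound.** Take $b=b_+$ and $q=e^{-(1+\eta)\Phi_0}$. Then $\|h\|_1\le\Omega^Ce^{\bar b}$. By (2), for all real $\omega$,

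$$|\widehat h|\,(|\widehat\psi|+|\widehat\psi'|)\le C_\eta\,e^{\bar b-(1+2\eta)\Phi_0-\eta\Phi(\omega)/2}.$$

Apply (3) to $\sum h_m\psi(\cdot-mT)$. The first term of (13) is at most $\rho\,\Omega^Ce^{\bar b-(1+2\eta)\Phi_0}\le qe^{\bar b}$. Thus (13) holds once $2^B\ge\Omega^Ce^{\bar b}$.

**Lower bound.** The noisy ADC can confuse the trains (1) whenever all samples of $f_a$ are within $q$ of $2\lambda\mathbb Z$.

First take $a_k=3(-1)^k(1-|k|/n)_+$. By Poisson summation,

$$\limsup_{n\to\infty}\|f_a\|_\infty\le\frac3d\sum_j|\widehat\psi((2j+1)\Omega)|=e^{-(1+o(1))\Phi_0}.$$

A successful ADC must therefore have $q\le e^{-(1-\eta)\Phi_0}$.

Now take $b=b_-$, whose support in one period is $[-\Omega_1,\Omega_1]$ with $\Omega_1+1<\Omega$. The filter $v$ with $\widehat v=1/\widehat h$ is causal, and $v_0=1$. Let $\zeta$ be a smooth even cutoff with bounded derivative, equal to $1$ on this interval and vanishing for $|\omega|\ge\Omega_1+1$. Put

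$$\widehat\kappa=T\zeta\,\widehat v/\widehat\psi,\qquad a^{(m)}_k=d\,\kappa(kd-mT).$$

Then $|\widehat\kappa|\le e^{-\bar b+(1-3\eta+o(1))\Phi_0}$. By (2) and (3),

$$\sup_k\sum_m|a_k^{(m)}|\le e^{-\bar b+(1-2\eta)\Phi_0}.$$

Poisson summation in $k$ gives

$$f_{a^{(m)}}(nT)=\sum_je^{2ij\Omega mT}\big((\kappa e^{2ij\Omega\cdot})*\psi\big)((n-m)T).$$

The term $j=0$ differs from $v_{n-m}$ by a Fourier coefficient of $(1-\zeta)\widehat v$, a function of modulus at most $e^{-\bar b}$. Each term with $j\ne0$ has its spectrum in $|\omega|\ge|j|\Omega$, where the decay of $\widehat\psi$ outweighs the factor $e^{(1-2\eta)\Phi_0}$. Hence

$$\sup_n\sum_m|f_{a^{(m)}}(nT)-v_{n-m}|\le\Omega^Ce^{-\bar b}.$$

Given $(x_n)$ on any finite window, choose $u_m\in[-\lambda,\lambda]$ successively so that $x_n+\sum_{m\le n}v_{n-m}u_m\in2\lambda\mathbb Z$, as in Tomlinson precoding [17].

Suppose that $2^{B+1}\le\Omega^{-C}e^{\bar b}$. Then $a=\sum u_ma^{(m)}$ has amplitudes at most $e^{-\eta\Phi_0}$, and it brings every $x_n$ within $q/4$ of $2\lambda\mathbb Z$. Apply Lemma 3 with $\varepsilon=q/4$, taking first $D$ and then $L$ large. The ADC fails. Since $\eta$ was arbitrary, the theorem follows. ∎

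### C. Three Bits Suffice

**Theorem 3.** *Let $\psi$ be admissible. There is $c>0$ such that, for small $\Delta$ and every $\rho\ge8$, we have $B_{\rm noisy}\le3$ whenever $T\le c\,\Lambda^{-1-1/\alpha}$. Unfolding uses an explicit filter with $O(\Lambda)$ nonzero taps.*

*Proof.* We use Güntürk's filter from one-bit sigma-delta modulation [15]. Let $p=\lceil3\Lambda\rceil$ and $m_j=1+6j^2$ for $0\le j<p$. Put

$$h_0=1,\qquad h_{m_j}=-\prod_{i\ne j}\frac{m_i}{m_i-m_j},$$

and set all other taps to zero.

With $x=\pi/\sqrt6$, the product formula for $\sinh$ gives $\prod_im_i\le6^{p-1}(p-1)!^2\frac{\sinh x}x$. Also,

$$\prod_{i\ne j}|m_i-m_j|=\begin{cases}6^{p-1}(p-1)!^2,&j=0,\\ \tfrac12\,6^{p-1}(p-1-j)!\,(p-1+j)!,&j\ge1.\end{cases}$$

It follows that

$$\|h\|_1\le1+\frac{\sinh x}x\Big(1+2\sum_{j\ge1}\frac1{1+6j^2}\Big)=1+\cosh x<3 .$$

By the Lagrange remainder formula, the first term of (13) is at most $(6pT)^p\|g^{(p)}\|_\infty$. By (2) and (3), $\|g^{(p)}\|_\infty\le\rho\Delta^{-1}(Cp^{1/\alpha})^p$.

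Take $q=e^{-2\Phi(\Omega)}$. For small $c$, the first term of (13) is at most $\rho\Delta^{-1}e^{-3\Lambda}<q$. Thus (13) holds with $\lambda=4q$, that is, with $B=3$. ∎

**Remark.** The spline kernels of [1] have spectral zeros, so they are not admissible. The unfolding step just proved, however, needs only a bounded derivative. For finite trains through a compactly supported spline of degree $L$, taking $p=L$ unfolds three-bit samples whenever $(6LT)^L\|g^{(L)}\|_\infty<\lambda/4$.

## IV. Resolution Limits for ToF Imaging

In a ToF sensor, the bit depth is usually fixed by power constraints. We restore the pulse width and ask how the resolution improves with the sampling rate. By a conventional ADC we mean one with $2^B-1$ fixed thresholds, which may be nonuniform and may clip.

**Corollary 1.** *Let $\psi(t)=e^{-t^2/2\gamma^2}$, and fix $B\ge3$ and $\rho\ge8$. There are constants $c,C>0$ such that the following hold for small $\Delta/\gamma$ and $T\le\Delta/4$.*

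1. *A suitable noisy $B$-bit modulo ADC resolves $\mathcal S(\Delta,\rho)$ if $\Delta\ge C(\gamma^2T)^{1/3}$.*
2. *No $B$-bit modulo ADC resolves it if $\Delta\le c\,\big(\gamma^2T/\ln(\gamma/T)\big)^{1/3}$, even without noise.*
3. *No conventional $B$-bit ADC resolves it if $\Delta\le c\,\gamma/\sqrt{\ln(\gamma/T)}$, even without noise.*

*Proof.* Rescale to $\gamma=1$, so that $\Lambda\asymp\Delta^{-2}$. Part 1 is Theorem 3 with $\alpha=2$. For part 2, Theorem 1 requires $T/\Delta^3\le C(B+\ln(1/\Delta))$. For part 3, Lemma 2 requires $2^B\ge cT\Delta e^{2\pi^2/\Delta^2}$. In the last two cases, use $\Delta\ge4T$ to bound $\ln(1/\Delta)$ by $\ln(1/T)$. ∎

## V. Conclusion

For Gaussian pulses, we have determined the asymptotic worst-case cost of the simultaneous super-resolution proposed in [1]. Whenever the leading term of Theorem 1 dominates, a modulo ADC needs asymptotically $2\log_2\rho$ bits per resolution cell for the amplitude ratio, and a further $\frac{8\pi^2}{3\ln2}(\gamma/\Delta)^2$ bits for the blur. At fixed bit depth and amplitude ratio, folding changes the benefit of oversampling from at most logarithmic to polynomial.

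Several questions remain open: removing the additive logarithm, attaining Theorem 1 efficiently, extending it to other pulses at very large amplitude ratios, and treating pulses with spectral zeros. The lower bounds use long trains, so a small known $K$ may permit fewer bits.
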